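# Tensor Partial Least-Squares Regression Without a Separable Covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** The population theory of tensor partial least squares (PLS) assumes a separable predictor covariance and a small envelope. We determine how many components are needed when both assumptions are dropped. We work at the population level, with a scalar response and a predictor of fixed order. The coefficient has multilinear rank at most $r$, and the covariance has condition number at most $\kappa$. Algorithms see the covariance through its mode-wise marginals and the loadings of their own scores. For $\kappa\ge16$ and relative prediction error $\epsilon\le1/2$, the best deterministic algorithm needs, in the worst case, a number of components per mode of exact order

$$r\kappa+r\sqrt\kappa\,\log(1/\epsilon).$$

A new algorithm attains this order, improving the bound $r\kappa\log(1/\epsilon)$ known for greedy matrix methods. The term $r\kappa$ is absent under separability. Without separability it is necessary even when vectorized PLS is exact after two steps. For randomized algorithms we prove a lower bound of order $\kappa^{2/3}$ at constant accuracy.

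**Keywords:** Dimension reduction; Envelope; Lower bound; Multidimensional array; Partial least squares; Separable covariance.

## 1. Introduction

Brain images and multichannel recordings enter regression problems as arrays with many thousands of correlated entries. Their full covariance is hard to store and harder to estimate. It is therefore common to assume that the covariance is *separable*, meaning a Kronecker product of one matrix for each mode.

Partial least squares (PLS) avoids inverting the covariance by building a few components in sequence. For a vector predictor, population PLS is the conjugate gradient method, and it terminates at an envelope (Helland 1988; Cook, Helland, and Su 2013). Zhang and Li (2017) carried this theory to tensors. Under separability, their algorithm captures the whole regression once the number of components in mode $k$ reaches the envelope dimension $u_k$. The result does not cover other covariances. It also gives no reduction when $u_k$ is the full dimension, as happens for a generic separable covariance even if the coefficient has rank one.

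In this article we ask how far their guarantee can be extended if only a low-rank coefficient and a bounded condition number $\kappa$ are retained. First, we give an algorithm that needs $O\{r\kappa+r\sqrt\kappa\log(1/\epsilon)\}$ components per mode for a predictor of fixed order. The bound depends neither on the dimensions nor on the singular values of the coefficient. Second, we prove that both terms are necessary for every deterministic algorithm in a class that includes those of Bro (1996) and Zhang and Li. Losing separability thus costs order $r\kappa$ components once, and further accuracy comes at the conjugate gradient rate, up to a constant. Third, we show that randomization cannot bring the initial cost down to $\sqrt\kappa$.

Three groups of earlier results are close to ours. The first concerns greedy low-rank matrix optimization. For methods that keep every direction they explore, the best bound known to us is $O\{r\kappa\log(1/\epsilon)\}$ (Shalev-Shwartz, Gonen, and Shamir 2011; Axiotis and Sviridenko 2021). Methods that discard directions can return a smaller final rank (Axiotis and Sviridenko 2022), but that rank does not count the directions explored.

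The second group supplies ingredients for our algorithm. Steps in the tangent space of the low-rank tensors underlie Riemannian methods, whose fast rates require a good initial value (Luo and Zhang 2023). Uschmajew and Vandereycken (2015) combined such steps with greedy updates. Decreasing thresholds appear in Lin and Xiao (2015) and Bachmayr and Schneider (2017), and sums of nuclear norms in Gandy, Recht, and Yamada (2011). Our potential function follows Karimi and Vavasis (2017). What we add is a global argument that charges the greedy steps only once to each singular value of the coefficient. Zhang (2011) used related accounting for sparse vectors.

The third group consists of lower bounds for linear systems, against deterministic algorithms (Nemirovsky 1992) and randomized ones (Braverman et al. 2020; Dereziński, Epperly, and Meyer 2026). For positive definite systems these bounds grow as $\sqrt\kappa$. We borrow the adversarial rotation of Nemirovsky and the hidden Wishart matrix of Braverman et al. The faster growth that we obtain comes from the multilinear form of the scores.

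We use the following notation. For $T\in\mathbb R^{p_1\times\cdots\times p_m}$, $T_{(k)}$ is the mode-$k$ matricization, and $\operatorname{rank}(T)=\max_k\operatorname{rank}(T_{(k)})$. The Frobenius, spectral and nuclear norms are $\|\cdot\|$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$. A covariance $\Sigma$ acts as an operator on tensors, and $\|T\|_\Sigma^2=\langle T,\Sigma T\rangle$. We write $\rho=(\sqrt\kappa-1)/(\sqrt\kappa+1)$.

Section 2 defines the class of algorithms and presents the new one. Section 3 gives the upper and lower bounds. Section 4 compares them with the separable and vector cases, and Section 5 discusses their scope. The proofs are in the supplement that follows.

## 2. Tensor PLS Algorithms

### 2.1 A Class of Tensor PLS Algorithms

Let $X\in\mathbb R^{p_1\times\cdots\times p_m}$, $m\ge2$, be centered with covariance $\Sigma$, and let

$$Y=\langle B,X\rangle+\varepsilon,\qquad I\preceq\Sigma\preceq\kappa I,\tag{1}$$

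where $B\ne0$ and the error is independent of $X$. The lower bound $I$ fixes the scale. The cross covariance is $C=\Sigma B$, and the excess prediction risk of a coefficient $T$ is $\mathcal L(T)=\|T-B\|_\Sigma^2$. The *marginal covariances* are

$$\Sigma_k=\mathrm E\{X_{(k)}X_{(k)}^{\mathsf T}\}\Big/\prod_{j\ne k}p_j.$$

They are the population versions of estimator (1) of Zhang and Li.

Tensor PLS collects weight vectors in each mode. Let $\mathcal W_k$ be the span of the current mode-$k$ weights, with dimension $d_k$, projection $P_k$, and $Q_k=I-P_k$. Let $\mathcal W$ be the tensor product of these spaces and $P$ the projection onto it. Each $T\in\mathcal W$ gives a *score* $\langle T,X\rangle$ and a *loading* $\operatorname{cov}(X,\langle T,X\rangle)=\Sigma T$.

**Definition 2.1.** A *tensor PLS algorithm* starts from $\mathcal W_k=\{0\}$ and adds weights one at a time. Each choice of mode and weight is an arbitrary measurable function of $C$, the marginal covariances, and the past weights and loadings. A *randomized* algorithm may also use independent random numbers. An algorithm *reaches accuracy $\epsilon$ within $d$ components* if at some stage

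$$\max_kd_k\le d\qquad\text{and}\qquad\min_{T\in\mathcal W}\mathcal L(T)\le\epsilon^2\|B\|_\Sigma^2.$$

The algorithm may know $r$, $\kappa$ and $\epsilon$, and its computation is unlimited. The class contains Algorithms 3 and 4 of Zhang and Li, the first of which is their formulation of Bro's method.

### 2.2 A New Tensor PLS Algorithm

---

**Algorithm 1.** Tensor PLS for a general covariance

[0] Set $\mathcal W_k=\{0\}$, $\delta=1/(4\sqrt\kappa)$, and $\lambda_t^2=(1-\delta)^t\|C\|^2/(32m^2r)$.

**for** rounds $t=0,1,\ldots$ **do**

[1] Regress $Y$ on the scores to obtain $B_t=\arg\min_{T\in\mathcal W}\mathcal L(T)$. Set $R_t=C-\Sigma B_t$.

[2] For each $k$, let $V_k$ hold the right singular vectors of $(B_t)_{(k)}$ for its $r$ largest nonzero singular values, or for all of them if there are fewer. Add the columns of $(R_t)_{(k)}V_k$ to $\mathcal W_k$.

[3] With the current spaces, set $N=(I-P)R_t$ and look for a tensor $T$ such that

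$$\langle N,T\rangle>\lambda_t\sum_{k=1}^m\|Q_kT_{(k)}\|_*.\tag{2}$$

If there is none, end the round. Otherwise sort the left singular vectors of all the $Q_kT_{(k)}$ together, by decreasing nonzero singular value. Add them to their modes in that order. Stop at the first $s$ for which the projection $\Pi_s$ onto the enlarged product space satisfies $\|\Pi_sN\|^2>s\lambda_t^2$. Then repeat Step 3.

**end for**

---

**Lemma 2.1.** Whenever (2) holds, the index $s$ in Step 3 exists.

Step 2 refines the directions already found, and Step 3 searches for new ones. The search is a convex program: maximize $\langle N,T\rangle$ subject to $\sum_k\|Q_kT_{(k)}\|_*\le1$. We always take the mode-$k$ fibers of $T$ in $\mathcal W_k+\operatorname{span}(N_{(k)})$. Projecting $T$ onto these spaces preserves $\langle N,T\rangle$ and increases neither the rank nor the nuclear norm of $Q_kT_{(k)}$. All remaining choices are made by a fixed rule.

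We also consider two variants. The *restricted version* searches only over $T$ with $\operatorname{rank}(Q_kT_{(k)})\le r$ for all $k$, which is a nonconvex problem. The *matrix version*, for $m=2$, uses only singular value decompositions. Its Step 3 adds the leading left and right singular vectors of $N$ for as long as $\|N\|_{\rm op}>\lambda_t$. No version uses the marginal covariances.

## 3. Population Theory

### 3.1 An Upper Bound

The next lemma bounds the part of the residual that a round leaves unused.

**Lemma 3.1.** Let $\operatorname{rank}(A)\le r$, and let $\sigma_{ki}$ be the nonzero singular values of $A_{(k)}$. At the end of round $t$, in any version,

$$\langle N,A\rangle\le\tfrac14\|A-B_t\|^2+\phi_t,\qquad \phi_t=\lambda_t\sum_{k,i}\sigma_{ki}\,1\{\sigma_{ki}\le8m\lambda_t\}.$$

A singular value contributes little to $\phi_t/\lambda_t^2$ while it is far below the threshold, and nothing once it is well above it. This is why the cost of Step 3 stays bounded as $\epsilon\to0$.

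**Theorem 3.1.** Assume (1), let $0<\epsilon<1$, and put

$$d=322\,m^2r\kappa+8r\sqrt\kappa\log(1/\epsilon).$$

(a) If $\operatorname{rank}(B)\le r$, every version of Algorithm 1 reaches accuracy $\epsilon$ within $d$ components.

(b) For any $B$, the restricted and matrix versions reach a stage with $\max_kd_k\le d$ and

$$\min_{T\in\mathcal W}\mathcal L(T)\le\min_{\operatorname{rank}(A)\le r}\mathcal L(A)+\epsilon^2\|B\|_\Sigma^2.$$

### 3.2 Matching Lower Bounds

**Theorem 3.2.** Let $m\ge2$, $r\ge1$ and $\kappa\ge16$, and fix a deterministic tensor PLS algorithm.

(a) There is a model (1) such that $\mathcal L(T)>\|B\|_\Sigma^2/2$ for all $T\in\mathcal W$ as long as

$$d_1+d_2\le r(\kappa-1)^2/(4\kappa).$$

In this model $B$ lies in a two-dimensional reducing subspace of $\Sigma$.

(b) For every integer $d\ge1$, there is a model (1) such that $\mathcal L(T)\ge\rho^{2d/r}\|B\|_\Sigma^2$ for all $T\in\mathcal W$ as long as $d_1\le d$.

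In both models $\operatorname{rank}(B)=r$, and every marginal covariance is a multiple of the identity.

With such marginals, the population version of the likelihood iteration (2) of Zhang and Li also returns multiples of the identity. The theorem therefore covers their algorithm with either covariance estimator.

Let $d^*(m,r,\kappa,\epsilon)$ be the least $d$ for which some deterministic algorithm reaches accuracy $\epsilon$ within $d$ components in every model (1) with $\operatorname{rank}(B)\le r$, whatever the dimensions.

**Corollary 3.1.** For $m\ge2$, $r\ge1$, $\kappa\ge16$ and $0<\epsilon\le1/2$,

$$\frac{r\kappa+r\sqrt\kappa\log(1/\epsilon)}{13}\ \le\ d^*(m,r,\kappa,\epsilon)\ \le\ 322\,m^2r\kappa+8r\sqrt\kappa\log(1/\epsilon).$$

### 3.3 Randomized Algorithms

The example behind Theorem 3.2(a) hides $B$ in directions that the algorithm has not visited, and one random score would expose it. A different example resists randomization.

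**Theorem 3.3.** There are absolute constants $c,\kappa_0>0$ with the following property. Let $m\ge2$ and $\kappa\ge\kappa_0$. For every randomized tensor PLS algorithm there is a model (1) with $\operatorname{rank}(B)=1$ in which, with probability greater than $1/2$, the algorithm fails to reach accuracy $1/6$ within $c\kappa^{2/3}$ components.

### 3.4 Tensor Envelope

The new algorithm also exploits a small envelope when one exists, whatever the covariance. The algorithm of Zhang and Li recovers every coefficient only under a condition close to the weak separability of Lynch and Chen (2018).

**Proposition 3.1.** Assume (1).

(a) Suppose that $\operatorname{rank}(B)\le r$ and that a product $\mathcal E$ of subspaces $\mathcal E_k$ reduces $\Sigma$ and contains $B$. Then Algorithm 1 keeps $\mathcal W_k\subseteq\mathcal E_k$, and $B_t=B$ after finitely many rounds.

(b) Run Algorithm 4 of Zhang and Li to termination, using the marginal covariances. Its product space contains $B$ for every $B$ if and only if $\Sigma$ acts as a scalar on each product of eigenspaces of $\Sigma_1,\ldots,\Sigma_m$.

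## 4. Comparison

### 4.1 Separable Covariance

Under separability the marginals determine $\Sigma$, so an algorithm that inverts them needs only $r$ components. Even without the marginals, no term of order $r\kappa$ arises.

**Proposition 4.1.** Let $\kappa\ge16$ and $0<\epsilon<1$. Consider the separable models (1) with $\operatorname{rank}(B)\le r$, and deterministic algorithms that do not use the marginal covariances. The optimal worst-case number of components for accuracy $\epsilon$ lies between

$$\frac{r\log(1/\epsilon)}{\log(1/\rho)}\qquad\text{and}\qquad r\left\lceil\frac{\log(2\sqrt m/\epsilon)}{\log(1/\rho)}\right\rceil.$$

The upper bound is the classical Chebyshev argument applied to each mode. Since $\log(1/\rho)\sim2/\sqrt\kappa$, dropping separability raises the count from order $r\sqrt\kappa$ to order $r\kappa$ at fixed accuracy. For fixed $m$, the two orders agree once $\log(1/\epsilon)\ge\sqrt\kappa$.

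### 4.2 Vector Envelope PLS

Suppose that the envelope of $\operatorname{vec}(B)$ has dimension two, so that vectorized PLS is exact after two steps. Then $\Sigma^2B\in\operatorname{span}(B,\Sigma B)$. If $\Sigma$ is separable, taking mode-$k$ spans shows that $\operatorname{span}(B_{(k)},\Sigma_kB_{(k)})$ is invariant under $\Sigma_k$. Hence $u_k\le2r$, and the algorithm of Zhang and Li is exact with $2r$ components per mode, for any $\kappa$. Theorem 3.2(a) shows that, without separability, no deterministic tensor PLS algorithm has such a guarantee.

## 5. Discussion

We have found the order of the number of components that deterministic tensor PLS needs under an arbitrary covariance with bounded condition number. The results have several limits. They are population statements, and we have not analyzed sampling error. The constants in Theorem 3.1 are too large to guide the choice of $d_k$ in practice, and we do not know whether the factor $m^2$ is needed. The lower bounds concern the information allowed by Definition 2.1, so they do not apply to methods that multiply $\Sigma$ by arbitrary tensors. Finally, for randomized algorithms at fixed rank and accuracy, the exponent of $\kappa$ is determined only to lie between $2/3$ and $1$.

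## Supplementary Materials: Proofs

### S.1 Proof of Lemma 2.1

Let $\tau_1\ge\cdots\ge\tau_S$ be the sorted singular values and $w_1,\ldots,w_S$ the corresponding vectors. Put $\Pi_0=P$ and $\Delta_s=\Pi_s-\Pi_{s-1}$. The $\Delta_s$ are mutually orthogonal projections, $\Pi_0N=0$, and $\Pi_ST=T$. If $w_s$ belongs to mode $k$, then $\|\Delta_sT\|\le\|w_s^{\mathsf T}T_{(k)}\|=\tau_s$.

Suppose that $\|\Pi_sN\|^2\le s\lambda_t^2$ for all $s$. By Cauchy–Schwarz, $\sum_{i\le s}\|\Delta_iN\|\le s\lambda_t$. Since the $\tau_s$ decrease, summation by parts gives

$$\langle N,T\rangle\le\sum_s\|\Delta_sN\|\tau_s\le\lambda_t\sum_s\tau_s,$$

which contradicts (2). ∎

Each pass through Step 3 enlarges $\mathcal W$, so every round ends.

### S.2 Proof of Lemma 3.1

Take all projections at the end of the round. In every version,

$$\langle N,T\rangle\le\lambda_t\sum_k\|Q_kT_{(k)}\|_*\quad\text{if }\operatorname{rank}(Q_kT_{(k)})\le r\text{ for all }k.\tag{3}$$

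For the matrix version, this follows from $\|N\|_{\rm op}\le\lambda_t$ and $\langle N,T\rangle=\langle N,Q_1T+P_1TQ_2\rangle$.

Define $T_k$ by $(T_k)_{(k)}=Q_kA_{(k)}V_kV_k^{\mathsf T}$. We have $PT_k=0$, and Step 2 ensures that $Q_k(R_t)_{(k)}V_k=0$. Thus $\langle N,T_k\rangle=\langle R_t,T_k\rangle=0$. The columns of $V_k$ lie in the product of the $\mathcal W_j$ with $j\ne k$, so $Q_j(T_k)_{(j)}=0$ for those $j$. Applying (3) to $A-\sum_kT_k$ gives

$$\langle N,A\rangle\le\lambda_t\sum_k\|Q_kA_{(k)}(I-V_kV_k^{\mathsf T})\|_*.\tag{4}$$

Fix $k$, put $e=\|A-B_t\|^2$, and take a singular value decomposition $A_{(k)}=\sum_i\sigma_{ki}u_iv_i^{\mathsf T}$. Let $x_i=\|Q_ku_i\|$ and $y_i=\|(I-V_kV_k^{\mathsf T})v_i\|$, both at most one. Since $Q_k(B_t)_{(k)}=0$, we have $\sum_i\sigma_{ki}^2x_i^2\le e$. By the Eckart–Young theorem, $\|(B_t)_{(k)}(I-V_kV_k^{\mathsf T})\|\le\sqrt e$. The triangle inequality then gives $\sum_i\sigma_{ki}^2y_i^2\le4e$.

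For any $\tau>0$, the $k$th nuclear norm in (4) is therefore at most

$$\sum_i\sigma_{ki}x_iy_i\le\sum_{i:\sigma_{ki}\le\tau}\sigma_{ki}+\frac1\tau\sum_i\sigma_{ki}^2x_iy_i\le\sum_{i:\sigma_{ki}\le\tau}\sigma_{ki}+\frac{2e}{\tau}.$$

Take $\tau=8m\lambda_t$ and sum over $k$. ∎

### S.3 Proof of Theorem 3.1

Let $A$ minimize $\mathcal L$ over the closed cone of tensors of rank at most $r$. In part (a), $A=B$. In general $A$ is the $\Sigma$-projection of $B$ onto the span of $A$, so $\|A\|_\Sigma\le\|B\|_\Sigma$. Let $P^{(t)}$ be the projection at the start of round $t$, and define

$$g_t=\mathcal L(B_t)-\mathcal L(A),\quad h_t=\|A-P^{(t)}A\|^2,\quad\Psi_t=g_t+h_t,\quad D_t=P^{(t+1)}R_t.$$

Both $g_t$ and $h_t$ are nonincreasing. Put $K=64m^2r$.

*Progress in one round.* The normal equations give $P^{(t)}R_t=0$, so $D_t$ lies in the range of $P^{(t+1)}-P^{(t)}$. Comparing $B_{t+1}$ with $B_t+D_t/\kappa$, and projecting $A$ onto $D_t$, we obtain

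$$g_t-g_{t+1}\ge\frac{\|D_t\|^2}{\kappa},\qquad h_t-h_{t+1}\ge\frac{\langle D_t,A\rangle^2}{\|D_t\|^2},\tag{5}$$

with $0/0=0$. The arithmetic–geometric mean inequality gives $\Psi_t-\Psi_{t+1}\ge8\delta\langle D_t,A\rangle$.

Expanding $\mathcal L$ around $B_t$ gives $2\langle R_t,A\rangle=g_t+\|A-B_t\|_\Sigma^2$. Also $h_t\le\|A-B_t\|^2$. If $g_t\ge0$, Lemma 3.1 yields

$$\langle D_t,A\rangle\ge\tfrac12g_t+\tfrac14\|A-B_t\|^2-\phi_t\ge\tfrac14\Psi_t-\phi_t.$$

Hence

$$\Psi_{t+1}\le(1-2\delta)\Psi_t+8\delta\phi_t\qquad\text{whenever }g_t\ge0.\tag{6}$$

*Number of rounds.* We have $\Psi_0\le2\|B\|_\Sigma^2\le2\|C\|^2=K\lambda_0^2$ and $8\phi_t\le K\lambda_t^2$. By induction from (6), as long as $g_t\ge0$,

$$\Psi_t\le K\lambda_t^2\le2\kappa e^{-\delta t}\|B\|_\Sigma^2.\tag{7}$$

If $g_0\le\epsilon^2\|B\|_\Sigma^2$, there is nothing to prove. Otherwise (7) shows that there is a last index $n$ with $g_n>\epsilon^2\|B\|_\Sigma^2$, and that $n<4\sqrt\kappa\log(2\kappa/\epsilon^2)$. The target is met by the end of round $n$.

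Step 2 adds nothing in round 0. Since $\log(2\kappa)\le1.1\sqrt\kappa$, its total contribution to any mode is at most

$$rn\le5r\kappa+8r\sqrt\kappa\log(1/\epsilon).\tag{8}$$

*Cost of Step 3.* In every version, a pass that adds $s$ weights to some mode increases $\|PR_t\|^2$ by at least $s\lambda_t^2$. By (5), Step 3 adds at most $\kappa(\Psi_t-\Psi_{t+1})/\lambda_t^2$ weights to any mode in round $t$.

Let $z_t=\Psi_t/\lambda_t^2$, and fix $\ell$ with $g_\ell\ge0$. For $t<\ell$, inequality (6) reads

$$\delta z_t\le(1-\delta)(z_t-z_{t+1})+8\delta\phi_t/\lambda_t^2.$$

Since $z_0\le K$ and $z_\ell\ge0$,

$$\sum_{t<\ell}\frac{\Psi_t-\Psi_{t+1}}{\lambda_t^2}=(1-\delta)(z_0-z_\ell)+\delta\sum_{t<\ell}z_t\le2K+8\delta\sum_{t\ge0}\frac{\phi_t}{\lambda_t^2}.$$

For each of the at most $mr$ singular values, the ratios $\sigma_{ki}/\lambda_t$ increase geometrically. Those not exceeding $8m$ sum to at most $8m/(1-\sqrt{1-\delta})\le16m/\delta$. The last term above is thus at most $128m^2r=2K$. So Step 3 adds at most $4K\kappa$ weights to any mode before round $\ell$.

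*Conclusion.* In part (a), $g_t\ge0$ always. Take $\ell=n+1$ and add (8).

In part (b), take $\ell=n$ and treat round $n$ separately. Suppose that its completed passes have added at least $K\kappa$ weights to some mode. Then $\|PR_n\|^2/\kappa\ge K\lambda_n^2\ge g_n$, so $\mathcal L(B_n+PR_n/\kappa)\le\mathcal L(A)$ and the target is already met. In the restricted and matrix versions a pass adds at most $mr$ weights. The total in any mode is therefore at most $5K\kappa+mr$ plus (8), which is at most $d$. ∎

### S.4 Proof of Theorem 3.2 and Corollary 3.1

In all the lower bounds we take $p_3=\cdots=p_m=1$ and work with matrices.

**Part (a).** Let $p=\lfloor r(\kappa+1)^2/(4\kappa)\rfloor$, so that $p\ge4r$. Put $L=p/r$ and $\beta=L/\{r(p-2r)\}$. For an orthogonal projection $H$ of rank $r$ on $\mathbb R^p$, with $\bar H=I-H$, define

$$\Sigma_HT=LT-\frac Lr\operatorname{tr}(HT)H+\frac1r\operatorname{tr}(T)I+\beta(HT\bar H+\bar HTH).$$

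Take $B=H$. Then $C=I$ and $\|B\|_\Sigma^2=r$.

The span of $H$ and $\bar H$ reduces $\Sigma_H$. In the orthonormal basis proportional to them, the operator is

$$\begin{pmatrix}1&\sqrt{L-1}\\ \sqrt{L-1}&2L-1\end{pmatrix},$$

with eigenvalues $L\pm\sqrt{L^2-L}$. The other eigenvalues are $L$ and $L+\beta$, which lie between these two because $\beta\le L/2$. The condition number $\kappa'$ satisfies $(\kappa'+1)^2/(4\kappa')=L$, so $\kappa'\le\kappa$. A rescaling that does not depend on $H$ gives (1), and we suppress it.

Both partial traces of $\Sigma_H$ equal

$$LpI-\frac LrH+\frac1rI+\beta\{(p-r)H+r\bar H\}=(Lp+1/r+\beta r)I.$$

Thus the marginals are multiples of the identity and do not depend on $H$.

Run the algorithm with these inputs, and report the loading of each $T$ as $LT+\operatorname{tr}(T)I/r$. Stop at the last stage with $d_1+d_2\le p-r$, which is the condition in the theorem. Choose $H$ with range orthogonal to $\mathcal W_1+\mathcal W_2$. Every $T\in\mathcal W$ then satisfies $T=\bar HT\bar H$. So all the reported loadings are correct for $\Sigma_H$, and this is the actual run in that model.

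For $T\in\mathcal W$, put $x=\operatorname{tr}(T)$. Then $\|T\|^2\ge x^2/(p-r)$, and

$$\mathcal L(T)=r-2x+L\|T\|^2+\frac{x^2}r\ge r-2x+\Big(1+\frac p{p-r}\Big)\frac{x^2}{r}>\frac r2.$$

**Part (b).** Let $\theta$ be uniform on $[0,2\pi]$, and put

$$y=a|1+\rho e^{i\theta}|^2,\qquad a=(1+\kappa^{-1/2})^2/4,\qquad x=1/y\in[1,\kappa].$$

Jensen's formula gives $\mathrm E\log y=\log a$, and $\mathrm E\log|y-\eta|\ge\log(a\rho)$ for every complex $\eta$. Hence $\mathrm E\log|1-\eta x|\ge\log\rho$. By factoring, every polynomial $q$ of degree at most $d$ with $q(0)=1$ satisfies

$$\mathrm E\log|q(x)|\ge d\log\rho.\tag{9}$$

Let $\mu$ be the $(d+1)$-point Gauss rule for the law of $x$. It is a probability measure on $[1,\kappa]$ that is exact for polynomials of degree at most $2d$.

Let $\mathbb H$ be the space of functions from the support of $\mu$ to $\mathbb R^{r+d}$, with squared norm $\int x\|f(x)\|^2d\mu$. Identify $\mathbb H\oplus\mathbb H$ with $\mathbb R^p$. Let $G_0$ multiply by $x$ on the first copy and by $1+\kappa-x$ on the second. Let $c_1,\ldots,c_{r+d}$ be the constant coordinate functions in the first copy.

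For an orthogonal $O$ fixing $c_1,\ldots,c_r$, put $G=OG_0O^{\mathsf T}$. On $p\times2r$ matrices, let $\Sigma$ apply $G$ to the first $r$ columns and $(1+\kappa)I-G$ to the others. Let $C=(c_1,\ldots,c_r,0,\ldots,0)$. Then $B=\Sigma^{-1}C$ has rank $r$ and $\|B\|_\Sigma^2=r$. Both marginals equal $(1+\kappa)I/2$. The loadings are determined by the weights and the products $Gw_s$, where $w_1,w_2,\ldots$ are the mode-1 weights.

We can choose $O$ so that $f_s=O^{\mathsf T}w_s$ satisfies

$$f_s\in\operatorname{span}(c_1,\ldots,c_{r+s},G_0f_1,\ldots,G_0f_{s-1}),\qquad s\le d.\tag{10}$$

Indeed, suppose that (10) holds before step $s$, and let

$$\mathcal S=O\operatorname{span}(c_1,\ldots,c_{r+s-1},G_0f_1,\ldots,G_0f_{s-1}).$$

This space contains the columns of $C$ and all earlier mode-1 weights and products. It is orthogonal to $Oc_{r+s}$, because the functions involved vanish in coordinate $r+s$. If $w_s\notin\mathcal S$, compose $O$ with an orthogonal map that fixes $\mathcal S$ pointwise and aligns $Oc_{r+s}$ with the component of $w_s$ orthogonal to $\mathcal S$. This changes no earlier input, and hence does not change $w_s$. It establishes (10) at step $s$. If the algorithm stops early, set the remaining $f_s$ to zero.

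By (10), $F(x)=(f_1(x),\ldots,f_d(x))$ has the form $E(I-xU)^{-1}$, where $E$ is constant and $U$ is strictly upper triangular. For $T\in\mathcal W$, the first $r$ columns of $O^{\mathsf T}T$ are $FZ$ for some $d\times r$ matrix $Z$. Let $E_1$ be the first $r$ rows of $E$, and put

$$M(x)=I_r-xE_1(I-xU)^{-1}Z.$$

Keeping only the first $r$ columns and coordinates of the error gives

$$\mathcal L(T)\ge\int\|M\|^2d\mu=\mathrm E\|M(x)\|^2.$$

The polynomial $\det M(x)=\det\{I_d-x(U+ZE_1)\}$ has degree at most $d$ and equals one at zero. By the arithmetic–geometric mean inequality, Jensen's inequality and (9),

$$\mathcal L(T)/r\ge\mathrm E|\det M(x)|^{2/r}\ge\rho^{2d/r}.$$

**The corollary.** Part (a) gives $d^*\ge r(\kappa-1)^2/(8\kappa)\ge r\kappa/10$. Since $\log(1/\rho)\le2/(\sqrt\kappa-1)$, part (b) gives $d^*\ge(3/8)r\sqrt\kappa\log(1/\epsilon)$. As $10+8/3<13$, the lower bound follows. The upper bound is Theorem 3.1(a). ∎

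### S.5 Proof of Theorem 3.3

*A conditioned Wishart matrix.* Let $p$ be large, $\nu=100p$, and $G=ZZ^{\mathsf T}/\nu$, where $Z$ is a $p\times\nu$ standard normal matrix. For a unit vector $e$, put $\zeta=e^{\mathsf T}G^{-1}e$.

We use the following fact (Muirhead 1982, Theorem 3.2.10). If $W$ has $\ell<p$ fixed orthonormal columns, the Schur complement $S$ of $W^{\mathsf T}GW$ is independent of $GW$, and $\nu S$ is standard Wishart of dimension $p-\ell$ with $\nu-\ell$ degrees of freedom. In particular, $\nu/\zeta\sim\chi^2_{\nu-p+1}$, independently of $G-ee^{\mathsf T}/\zeta$. The law $\mathbb Q_s$ of $G$ given $\zeta=s$ is thus the law of

$$G+(1/s-1/\zeta)ee^{\mathsf T}.\tag{11}$$

Let $\varphi$ be the density of $\zeta$, extended by zero to the negative axis. With $q=(\nu-p+3)/2$, its mode is $s_1=\nu/(2q)\in[1,100/99]$. Writing $u=s_1/s$, we have

$$\varphi'(s)/\varphi(s_1)=q\,u(u-1)(ue^{1-u})^q/s_1.$$

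Since $ue^{1-u}\le\exp[-(u-1)^2/\{2\max(1,u)\}]$, there is an absolute $C_1$ with $\|\varphi'\|_\infty\le C_1\sqrt p\,\varphi(s_1)$. Put $\Delta=1/(170C_1\sqrt p)$ and $s_0=s_1-\Delta$.

Block inversion gives $\zeta=a+\xi^{\mathsf T}S^{-1}\xi$, where

$$a=e^{\mathsf T}W(W^{\mathsf T}GW)^{-1}W^{\mathsf T}e,\qquad\xi=e-GW(W^{\mathsf T}GW)^{-1}W^{\mathsf T}e.$$

Given $GW$, the ratio $(\zeta-a)/\|\xi\|^2$ again has density $\varphi$. For an event $E$ determined by $GW$, Bayes' formula gives

$$\varphi(s)\,\mathbb Q_s(E)=\mathrm E\big[1_E\,\|\xi\|^{-2}\varphi\{(s-a)/\|\xi\|^2\}\big],\tag{12}$$

where the expectation is under the unconditioned law. Moreover, under $\mathbb Q_s$ and given $GW$, the matrix $S$ has its Wishart law conditioned on $\xi^{\mathsf T}S^{-1}\xi=s-a$.

Both statements hold for every $s>0$. The laws involved are weakly continuous in $s$ by (11), and $\xi\ne0$ almost surely because $G^{-1}e/\zeta$ has a density on the hyperplane $e^{\mathsf T}v=1$. After each single product $Gw$, the remaining problem therefore has the same form in one dimension less. By induction the likelihood ratios telescope, so (12) also holds when the columns of $W$ are chosen adaptively.

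If $E\subseteq\{\|\xi\|\ge1/2\}$, the right side of (12) changes by at most $16\Delta\|\varphi'\|_\infty$ between $s_0$ and $s_1$. Consequently

$$\mathbb Q_{s_1}(E)\ge\mathbb Q_{s_0}(E)-17\Delta\|\varphi'\|_\infty/\varphi(s_1)\ge\mathbb Q_{s_0}(E)-0.1.\tag{13}$$

*The models.* For $j=1,\ldots,p$, define a law $\mathbb P_j$ as follows. The matrices $G_1,\ldots,G_p$ are independent, and $G_i$ is conditioned on $\zeta_i=e_i^{\mathsf T}G_i^{-1}e_i$ being $s_1$ if $i=j$ and $s_0$ otherwise. Here $e_i$ is the $i$th coordinate vector. Under $\mathbb P_0$, all $\zeta_i$ equal $s_0$.

Let $\Omega$ be the event that every $G_i$ has its spectrum in $[1/2,2]$. The singular values of $Z$ lie within $\sqrt p+t$ of $\sqrt\nu$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek 2001). Take $t=\sqrt\nu/10$. With (11), chi-squared concentration and a union bound, this gives $\mathbb P_j(\Omega)=1-o(1)$ uniformly in $j\ge0$.

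Put $M_i=G_i-e_ie_i^{\mathsf T}/s_1$ and $\gamma=2p/\Delta$. For a $p\times p$ matrix $T$ with rows $T_i$, define

$$\langle T,\Sigma T\rangle=\gamma\sum_iT_i^{\mathsf T}M_iT_i+(\operatorname{tr}T)^2.$$

Let $v_i=G_i^{-1}e_i/\zeta_i$, whose $i$th entry is one. Under $\mathbb P_j$ with $j\ge1$, we have $M_jv_j=0$. Hence $B=e_jv_j^{\mathsf T}$ satisfies $\Sigma B=I$ and $\|B\|_\Sigma=1$.

On $\Omega$, $\|v_i\|^2\le2/\zeta_i\le4$. Write $T_i=T_{ii}v_i+y_i$, so that $e_i^{\mathsf T}y_i=0$. Then

$$T_i^{\mathsf T}M_iT_i=y_i^{\mathsf T}G_iy_i+T_{ii}^2(1/\zeta_i-1/s_1).$$

Since $1/s_0-1/s_1\ge\Delta/2$,

$$\langle T,\Sigma T\rangle\ge\frac\gamma2\sum_i\|y_i\|^2+p\sum_{i\ne j}T_{ii}^2+(\operatorname{tr}T)^2.$$

On the other hand,

$$\|T\|^2\le2\sum_i\|y_i\|^2+8\sum_iT_{ii}^2,\qquad\sum_iT_{ii}^2\le2(\operatorname{tr}T)^2+2p\sum_{i\ne j}T_{ii}^2.$$

Together with $0\preceq M_i\preceq2I$, these give $I/16\preceq\Sigma\preceq3\gamma I$.

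To make the marginals uninformative, enlarge the predictor to $2p\times2p$ by three uncorrelated blocks on which $B$ is zero. The rows of these blocks are uncorrelated. Row $i$ has covariance $\gamma(3I-M_i)$ in each off-diagonal block, and $\gamma(I+M_i)$ in the lower right block. The $M_i$ cancel from both partial traces, so the marginals are the same constants under all $\mathbb P_j$. The spectral bounds are unchanged.

After multiplication by 16, the model satisfies (1) on $\Omega$ whenever $48\gamma\le\kappa$. As $\gamma$ is a constant multiple of $p^{3/2}$, we can take $p$ of order $\kappa^{2/3}$.

*The algorithm.* Run it for as long as $d_2\le p/1280$. Under $\mathbb P_0$, give it the same $C$ and marginals. Let $\mathcal V\subseteq\mathbb R^p$ be spanned by the two halves of its mode-2 weights, so that $\dim\mathcal V\le p/640$. Everything it learns is determined by the products $G_iw$ with $w\in\mathcal V$. Let $\xi_j$ be the vector $\xi$ for $(G_j,e_j,\mathcal V)$, and define

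$$E_j=\{\|P_{\mathcal V}e_j\|\le1/8,\ \|\xi_j\|\ge1/2\}.$$

On $\Omega$, the first condition implies the second, since $\|\xi_j\|\ge1-4\|P_{\mathcal V}e_j\|$. The first fails for at most $64\dim\mathcal V\le p/10$ indices. Therefore $p^{-1}\sum_j\mathbb P_0(E_j)\ge0.9-o(1)$.

Apply (13) to $G_j$, conditionally on the other matrices and on the algorithm's random numbers. We obtain

$$p^{-1}\sum_j\mathbb P_j(E_j\cap\Omega)\ge0.8-o(1).$$

On $E_j\cap\Omega$,

$$\|(I-P_{\mathcal V})v_j\|\ge1-\|P_{\mathcal V}e_j\|\,\|v_j\|\ge3/4.$$

The first half of row $j$ of any $T\in\mathcal W$ lies in $\mathcal V$. Hence $\|T-B\|_\Sigma/\|B\|_\Sigma\ge3/16>1/6$. By averaging, for large $p$ there is a fixed model (1) in which this happens with probability greater than $1/2$. ∎

### S.6 Proof of Proposition 3.1

(a) If $\mathcal W\subseteq\mathcal E$, then $B_t$, $R_t=\Sigma(B-B_t)$ and $N$ lie in $\mathcal E$. So does $T$, by our convention. By induction, every mode-$k$ weight lies in $\mathcal E_k$. By (7), $B_t\to B$. The spaces change only finitely often, so $B_t=B$ eventually.

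(b) Theorem 3.1 of Zhang and Li states that, under separability, their mode-$k$ space terminates at the smallest $\Sigma_k$-invariant subspace containing $\operatorname{span}(B_{(k)})$, or equivalently $\operatorname{span}(C_{(k)})$. Their weights depend only on $C$ and the $\Sigma_k$, so the description in terms of $C$ holds for any $\Sigma$.

Suppose that $\Sigma$ is scalar on each product of eigenspaces. Then the terminal product space reduces $\Sigma$ and contains $C$, so it contains $B$.

Conversely, take $C$ to be a product of eigenvectors of the $\Sigma_k$. The terminal space is $\operatorname{span}(C)$. If it contains $\Sigma^{-1}C$, then $C$ is an eigenvector of $\Sigma$. Within a product of eigenspaces, the eigenvalue is continuous in the lines spanned by the factors and takes finitely many values. These lines range over a connected set, so the eigenvalue is constant. ∎

### S.7 Proof of Proposition 4.1

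For the lower bound, delete the last $r$ columns in the proof of Theorem 3.2(b). They served only to fix the marginals, and the remaining covariance is separable.

For the upper bound, $\mathcal S_k=\operatorname{span}(C_{(k)})$ has dimension at most $r$. The loading of a product of weights $w_k$ reveals each $\Sigma_kw_k$ up to scale. An algorithm can therefore build

$$\mathcal W_k=\mathcal S_k+\Sigma_k\mathcal S_k+\cdots+\Sigma_k^{j-1}\mathcal S_k,$$

of dimension at most $rj$. Each $\Sigma_k$ has condition number at most $\kappa$. A scaled Chebyshev polynomial $q_k$ of degree $j$ thus has $q_k(0)=1$ and $\|q_k(\Sigma_k)\|_{\rm op}\le2\rho^j$.

With $Z=\Sigma^{1/2}B$, the columns of $\{I-q_k(\Sigma_k)\}Z_{(k)}$ lie in $\Sigma_k^{1/2}\mathcal W_k$. The squared distance of $Z$ from the product of these spaces is at most the sum of the mode-wise squared distances. Hence $\min_{T\in\mathcal W}\mathcal L(T)\le4m\rho^{2j}\|B\|_\Sigma^2$. Take $j=\lceil\log(2\sqrt m/\epsilon)/\log(1/\rho)\rceil$. ∎
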